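# Fighting biases in boosting with learned tree structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordered boosting was introduced to make a boosted model unbiased for the function that boosting would build from infinite data. Its guarantee assumes that the tree structures are fixed in advance. We remove this assumption and determine how small the bias can be when every feature and every threshold is learned greedily. For $\beta$-Hölder distributions with nondegenerate splits, we find the least bias attainable at a given variance, up to constant factors. The lower bound applies to every algorithm, and a new ordered algorithm attains it. At variance $V$, the optimal bias first decreases as $(nV)^{-\beta}$ and then meets a floor of order $n^{-\beta^2/(2\beta+1)}(\log n)^{-\beta(\beta+1)/(2\beta+1)}$, which no polynomially large variance removes. The results hold for regression and classification, with any fixed number of features, number of trees and depth.

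## 1 Introduction

Gradient boosting uses one dataset to compute gradients, choose splits and set leaf values. This reuse biases the trained model away from the *oracle function*, the model that boosting would build from the data distribution itself. Dorogush et al. [2017] address the problem by ordering the examples, so that each is evaluated by a model trained only on its predecessors. Their Theorem 1 asserts unbiasedness for the squared loss and certain linear families of base learners. For trees, this requires a structure given in advance, a condition they report being unable to remove.

In this paper, we treat learned structures. We first explain why learned thresholds create a new kind of bias (Sec. 2) and construct an ordered algorithm that reduces it (Sec. 3). We then prove that the algorithm is optimal, including the logarithmic factor (Sec. 4). Exact unbiasedness turns out to be impossible at any polynomially bounded variance. For smooth enough distributions, however, the bias can be made smaller than any given power of $1/n$.

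### 1.1 Background on greedy tree boosting

The dataset consists of $n$ independent observations $(\mathbf X_i,Y_i)$ from a distribution $P$ on $[0,1]^m\times[0,1]$. The negative gradient of the loss at prediction $s$ is $y-\varphi(s)$, where $\varphi\in C^\infty(\mathbb R)$. This covers the squared and logistic losses. We fix the number of trees $I$, their depth $d\ge1$ and the step sizes $\alpha_t>0$.

Boosting on a probability measure $Q$ starts from $F^0=0$. At step $t$, for a box $B$, put
$$\mu(B)=Q(\mathbf X\in B),\qquad G(B)=\mathbb E_Q\big[(Y-\varphi(F^{t-1}(\mathbf X)))\,\mathbb 1_{\{\mathbf X\in B\}}\big].$$
A complete tree of depth $d$ is grown from the top. A node $B$ is split into $B_-=B\cap\{x^j\le\tau\}$ and $B_+=B\setminus B_-$ by a pair $(j,\tau)\in\{1,\dots,m\}\times[0,1]$ that maximizes the *gain*
$$\frac{G(B_-)^2}{\mu(B_-)}+\frac{G(B_+)^2}{\mu(B_+)}-\frac{G(B)^2}{\mu(B)},\qquad 0/0:=0. \tag{1}$$
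Each leaf $B$ receives the value $G(B)/\mu(B)$. Adding $\alpha_t$ times this tree to $F^{t-1}$ gives $F^t$.

For $Q=P$, the final model is the oracle function $F_P$. For the empirical measure, the procedure is *plain boosting*. We number the $K=I(2^d-1)$ splits in the order they are made, and write $j_v$ and $\theta_v(P)$ for the oracle's features and thresholds.

### 1.2 Bias with respect to the oracle function

The bias of a trained model $F$ at $\mathbf x$ is $\mathbb E_PF(\mathbf x)-F_P(\mathbf x)$. The expectation includes the randomness of the learned structure. Since $F_P$ jumps across hyperplanes that depend on $P$, we measure the bias on
$$\mathcal X_n(P)=\{\mathbf x\in[0,1]^m:\ |x^{j_v}-\theta_v(P)|\ge n^{-1/3}\text{ for all }v\}.$$
Every point off these hyperplanes belongs to $\mathcal X_n(P)$ for large $n$.

## 2 Impact of learned splits

Fix $\beta>1$. A function is in $C^\beta$ if its derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$. Let $p$ be the density of $\mathbf X$, and let $q(\mathbf x)=p(\mathbf x)\,\mathbb E(Y\mid\mathbf X=\mathbf x)$.

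**Definition.** A distribution $P$ is *regular* if:

1. $p,q\in C^\beta([0,1]^m)$ and $p>0$;
2. each oracle split is the unique maximizer of (1), and the second derivative of (1) in $\tau$ is negative there;
3. no pair $(j,\tau)$ is used by two different trees.

Given the features $j_1,\dots,j_K$, let $A_P(\theta)$, $\theta\in\mathbb R^K$, be the vector with components
$$\mathbb E_P\Big[Y^i\prod_{v\in\sigma}\mathbb 1_{\{X^{j_v}\le\theta_v\}}\Big]. \tag{2}$$
Here $i\in\{0,1\}$, and $\sigma$ ranges over the sets of splits with distinct features, including the empty set. A first derivative of (2) is an integral of $p$ or $q$ over a face of a box. Hence $A_P\in C^{\beta+1}((0,1)^K)$.

Write $\|Q-P\|_\square=\sup_{B,\,i\in\{0,1\}}|\int y^i\mathbb 1_B\,d(Q-P)|$, where $B$ ranges over boxes.

**Lemma 1** *Let $P_0$ be regular, with thresholds $\theta^0$.*

*(a) As $\|Q-P_0\|_\square\to0$, every greedy run on $Q$ eventually uses the features of $P_0$, and its thresholds tend to $\theta^0$.*

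*(b) There is a closed ball $U\subset(0,1)^K$ centred at $\theta^0$ with the following property. If boosting on $P$ near $P_0$ is forced to use these features and thresholds $\theta\in U$, then each leaf value has the form $\Gamma(A_P(\theta))$, and the gain of split $v$ has the form $\Sigma_v(A_P(\theta))$. The functions $\Gamma,\Sigma_v$ are $C^\infty$ near $A_{P_0}(U)$. They can be written down from the features and any one point of $U$.*

*(c) Put $\Phi_v(A,DA)=\nabla\Sigma_v(A)\cdot\partial_vA$ and $\Psi_P=\Phi(A_P,DA_P)$. The matrix $D_*=D\Psi_{P_0}(\theta^0)$ is invertible. After shrinking $U$, every function $A$ close to $A_{P_0}$ in $C^2(U)$ satisfies*
$$\big|D[\Phi(A,DA)]-D_*\big|\le\frac1{2|D_*^{-1}|}\quad\text{on }U. \tag{3}$$
*If $(p,q)\in C^\beta$ is close to $(p_0,q_0)$ in $C^1$, then $P$ is regular and $\theta(P)$ is the only zero of $\Psi_P$ in $U$.*

With prescribed thresholds, a leaf value is a smooth function of finitely many means. Learned thresholds add two difficulties. First, the equation $\Psi_P=0$ involves the densities $DA_P$, whose estimation trades bias for variance. Second, these densities are needed at a point that is itself unknown. Each difficulty contributes one term to the optimal bias.

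## 3 Fighting split bias

We apply the ordering principle to blocks of examples. The first block learns the structure. Later blocks correct the leaf values, and the factors of each product in the correction come from different blocks.

**Parameters.** The algorithm takes integers $k\ge1$, $L\ge0$ and a constant $a\ge1$. Put
$$r=\lceil\beta\rceil,\qquad S=\Big\lceil\frac{\beta^2}{\beta+1-r}\Big\rceil,\qquad g_\ell=2^{-\ell}(k/n)^{1/(2\beta+1)},$$
$$h=g_L,\qquad \rho=g_0^\beta,\qquad \eta=a\rho/k.$$
Block $\mathcal D_0$ has $\lceil n/2\rceil$ examples. Blocks $\mathcal D_1,\dots,\mathcal D_{S+k}$ have $\lfloor n/(2S+2k)\rfloor$ examples each.

**Smoothed splits.** Take a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,r$. Let $H$ be its integral from $-\infty$. Define $\widehat A^i_\ell$ by replacing the expectation in (2) with the average over $\mathcal D_i$, and each indicator with $H((\theta_v-X^{j_v})/g_\ell)$.

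The *jet* of $A_P$ at $c$ is $J(c)=(A_P(c),DA_P(c),\dots,D^rA_P(c))$. Let $\widehat J^i_\ell(c)$ be the jet of $\widehat A^i_\ell$. The learned thresholds $\tilde\theta$ solve
$$\Phi\big(\widehat A^0_0(\tilde\theta),D\widehat A^0_0(\tilde\theta)\big)=0, \tag{4}$$
and we put $\tilde J=\widehat J^0_0(\tilde\theta)$.

**Correction at a given centre.** For a jet $J=(J_0,\dots,J_r)$, let $T_J(u)=\sum_iJ_i[u,\dots,u]/i!$ and $\psi(J,u)=\Phi(T_J(u),DT_J(u))$. Let $u(J)$ be the zero of $\psi(J,\cdot)$ near the origin. For a given leaf, put $\Lambda(J)=\Gamma(T_J(u(J)))$. Since $u(\tilde J)=0$, the derivatives of $u$ and $\Lambda$ at $\tilde J$ are found by implicit differentiation.

Define the increments $\widehat W^i_0(c)=\widehat J^i_0(c)-\tilde J$ and $\widehat W^i_\ell(c)=\widehat J^i_\ell(c)-\widehat J^i_{\ell-1}(c)$ for $\ell\ge1$. With $|\boldsymbol\ell|=\ell_1+\dots+\ell_s$, set
$$\widehat b(c)=\Lambda(\tilde J)+\sum_{s=1}^S\frac1{s!}\sum_{\substack{\boldsymbol\ell\in\{0,\dots,L\}^s\\|\boldsymbol\ell|\le L+k}}D^s\Lambda(\tilde J)\big[\widehat W^1_{\ell_1}(c),\dots,\widehat W^s_{\ell_s}(c)\big]. \tag{5}$$
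The restriction on $|\boldsymbol\ell|$ excludes products of several very noisy increments.

**Averaging over centres.** Our bound on the bias of (5) is $h^\beta+|c-\theta(P)|^\beta$. To reduce the second term, we average over a grid of centres with signed weights. The weights are noisy, but their expectations concentrate within distance about $\eta$ of $\theta(P)$.

Let $\kappa$ be a real Schwartz function on $\mathbb R^K$ with integral one, of the form $\kappa(z)=\int_{|\xi|\le1}\hat\kappa(\xi)e^{\mathrm i\xi\cdot z}d\xi$. Put $\widehat U^i_\ell=Du(\tilde J)[\widehat W^{S+i}_\ell(\tilde\theta)]$. For $z\in\mathbb Z^K$, define
$$\widehat\omega_z=\sum_{s=0}^k\frac1{s!\,\eta^s}\sum_{\substack{\boldsymbol\ell\in\mathbb Z_{\ge0}^s\\s+|\boldsymbol\ell|\le k}}D^s\kappa(-z)\big[\widehat U^1_{\ell_1},\dots,\widehat U^s_{\ell_s}\big], \tag{6}$$
$$\widehat b=\widehat b(\tilde\theta)+\sum_{|z|_\infty\le k}\widehat\omega_z\big(\widehat b(\tilde\theta+\eta z)-\widehat b(\tilde\theta)\big). \tag{7}$$

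> **Algorithm 1: Ordered boosting with corrected splits**
>
> **input:** the dataset, $k$, $L$, $a$
>
> 1. Run plain boosting on $\mathcal D_0$. Record its features, its thresholds $\theta^{\rm pl}$ and the resulting formulas $\Phi,\Gamma$.
> 2. Let $\tilde\theta$ be the solution of (4) nearest to $\theta^{\rm pl}$.
> 3. For each leaf, compute $\widehat b$ by (5)–(7).
>
> **return** the ensemble with these features, thresholds $\tilde\theta$, leaf values $\widehat b$ and step sizes $\alpha_t$.

If a step is undefined, or if $Du(\tilde J)$ or some $D^s\Lambda(\tilde J)$ with $0\le s\le S$ has norm above $n$, the algorithm returns zero.

## 4 Theoretical guarantees on bias

**Definition.** A class $\mathcal P$ of regular distributions is *admissible* if its pairs $(p,q)$ form a set that is bounded in $C^\beta$ and closed in $C^1$.

Different members of $\mathcal P$ may have entirely different oracle trees. Put $\delta=n^{-\beta/(2\beta+1)}$ and
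$$\mathcal B_n(V)=(nV)^{-\beta}+\delta^\beta\,\big[\log(e+nV\delta)\big]^{-\beta(\beta+1)/(2\beta+1)}.$$

**Theorem 1** *Let $\mathcal P$ be admissible and $M>0$. There are constants $a,C,n_0$ with the following property. For $n\ge n_0$ and $C\delta^2\le V\le n^M$, one can choose $k,L$ so that the output $F$ of Algorithm 1 satisfies*
$$\mathbb E_P\big(F(\mathbf x)-F_P(\mathbf x)\big)^2\le V,\qquad\big|\mathbb E_PF(\mathbf x)-F_P(\mathbf x)\big|\le C\,\mathcal B_n(V)$$
*for all $P\in\mathcal P$ and $\mathbf x\in\mathcal X_n(P)$.*

**Theorem 2** *Let $P_0$ be regular, with $\operatorname{Var}(Y\mid\mathbf X)$ bounded away from zero. Let $\mathbf x$ lie on none of its split hyperplanes, and let $\varepsilon_1,M>0$. There are $C,n_0$ such that, for $n\ge n_0$ and $\delta^2\le V\le n^M$, every estimator, possibly randomized, with $\operatorname{Var}_{P_0}F(\mathbf x)\le V$ satisfies*
$$\sup_P\big|\mathbb E_PF(\mathbf x)-F_P(\mathbf x)\big|\ge\mathcal B_n(V)/C.$$
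*The supremum is over regular $P$ with $p=p_0$ and $\|q-q_0\|_{C^\beta}\le\varepsilon_1$.*

The supplementary materials contain the proofs, and an example of a regular distribution for every $I$ and $d$. By Lemma 1, a small closed $C^\beta$ ball around a regular distribution is admissible. The two bounds therefore match around every $P_0$ covered by Theorem 2:

| Variance budget $V$ | Order of the least possible bias |
|---|---|
| $C\delta^2\le V\le n^{-(\beta+1)/(2\beta+1)}$ | $(nV)^{-\beta}$ |
| $n^{-(\beta+1)/(2\beta+1)+\varepsilon}\le V\le n^M$, fixed $\varepsilon>0$ | $n^{-\beta^2/(2\beta+1)}(\log n)^{-\beta(\beta+1)/(2\beta+1)}$ |

The exponents do not depend on $m$, $I$ or $d$. We note four consequences.

- No algorithm with bounded predictions is unbiased for learned structures when $n$ is large. This includes the ordered boosting of Dorogush et al. [2017].
- Bias $o(1/n)$ with bounded variance is attainable exactly when $\beta\ge1+\sqrt2$.
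- The minimax mean squared error for $F_P(\mathbf x)$ has order $\delta^2$. Indeed, Theorem 1 attains this order, and variance at most $\delta^2$ forces bias at least $\delta/C$.
- If $P$ is regular and $p,q\in C^\infty$, then taking $\beta$ large gives bias $O(n^{-N})$ and mean squared error at most $n^{-1+\varepsilon}$, for any given $N,\varepsilon>0$.

## 5 Related work

The closest result is Theorem 1 of Dorogush et al. [2017], which we do not use in our proofs. Its successor, Prokhorenkova et al. [2018], studies two prescribed stumps on binary features. There, plain boosting has bias of order $1/n$, while independent samples give exponentially small bias. Dombry and Duchamps [2022, 2026] prove limit theorems for boosting in which a softmax replaces the greedy choice of split.

For one greedy split, Bühlmann and Yu [2002] and Banerjee and McKeague [2007] establish the rate $n^{-1/3}$, which is slower than $\delta$. The latter paper also shows that leaf values inherit the error of the threshold, a fact underlying our lower bound. Our regularity conditions extend its uniqueness and curvature conditions to an ensemble. Smoothing a criterion to beat a cube-root rate is due to Horowitz [1992].

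The trade-off $(nV)^{-\beta}$ is known for the value of a Hölder function at a known point [Low, 1995; Derumigny and Schmidt-Hieber, 2023]. Our lower bound for that term is a standard two-point argument. To our knowledge, the second term of $\mathcal B_n$ is new even for one stump, and neither term was known to be attainable for greedy boosting.

Several other tools are borrowed. Taylor corrections on independent blocks appear in Koltchinskii and Li [2023]; see also Chang and Kuchibhotla [2026]. Truncating products of resolution levels is used by Robins et al. [2008]. The weights (6) build on estimating an approximating polynomial of logarithmic degree, as in Lepski et al. [1999] and Cai and Low [2011]. Our high-order differences of likelihood ratios are a variant of the method of Bhattacharyya [1946].

## 6 Conclusions

We determined the optimal bias of boosting with greedily learned trees as a function of the variance, and gave an ordered algorithm that attains it. The analysis keeps $m$, $I$ and $d$ fixed, and the constants, including those in the running time, may grow quickly with them. The tuning uses $\beta$ and constants of the class, but no features or thresholds. Tied splits, and thresholds repeated in different trees, are not covered.

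## Supplementary materials

### Proof of Lemma 1

Gains are nonnegative, and vanish when a child has zero mass. A unique maximum is therefore positive, and all oracle nodes of $P_0$ have positive mass.

(a) We use induction over the splits. Suppose that the earlier features agree, and that the earlier thresholds and the leaf values of completed trees converge. The current model is constant on finitely many boxes, and $P_0$ has a bounded feature density. Hence the values of $\mu$ and $G$ on the candidate children converge uniformly in $(j,\tau)$. They satisfy $|G|\le C\mu$, and $G^2/\mu$ is uniformly continuous on $\{|G|\le C\mu,\ \mu\le1\}$. Thus the gain converges uniformly to a continuous function on a compact set with a unique maximizer, so its maximizers converge. Leaf values converge because their limiting denominators are positive.

(b) Intersect a node of tree $t$ with one leaf from each earlier tree. Among the constraints defining this box, thresholds on the same feature are distinct at $\theta^0$. Along one path this follows from the positivity of the masses, and across trees it is condition 3. Their order is therefore constant near $\theta^0$.

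By inclusion–exclusion, the integrals of $1$ and $Y$ over the box are fixed linear combinations of the components (2). Induction over $t$ now expresses all gains and leaf values through arithmetic operations and $\varphi$. The only denominators are node masses.

(c) The $v$-th component of $\Psi_{P_0}$ is the derivative of the $v$-th gain in $\theta_v$, and depends only on $\theta_1,\dots,\theta_v$. So $D_*$ is triangular, with negative diagonal by condition 2. Continuity gives (3) and keeps the diagonal negative. By (3), the map $\Phi(A,DA)$ is injective on $U$.

Closeness of $(p,q)$ in $C^1$ implies closeness of $A_P$ in $C^2(U)$. By (a), every greedy run on such a $P$ has the features of $P_0$ and thresholds in the interior of $U$. These thresholds solve $\Psi_P=0$. Hence the run is unique, and conditions 1–3 hold for $P$. ∎

### Proof of Theorem 1

By the Arzelà–Ascoli theorem, the pairs $(p,q)$ of $\mathcal P$ form a compact subset of $C^1$. It thus suffices to treat the members of $\mathcal P$ in a small $C^1$ neighbourhood of one $P_0\in\mathcal P$, and to take the largest constants over a finite cover.

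Write $\theta=\theta(P)$. We assume
$$1\le k\le\log^2n,\qquad\eta\le h\le g_0. \tag{8}$$
All constants, and the meaning of "large $n$", are uniform in $P,k,L$. For a jet $E$ and $0<w\le1$, define
$$|E|_w=|E_0|+\sum_{i=1}^rw^{i-1}|E_i|.$$
This norm is nondecreasing in $w$, and $|E|:=|E|_1\le w^{1-r}|E|_w$.

#### Step 1: kernel estimates and the first block

The mean of $\widehat A^i_\ell$ is the convolution of $A_P$ with a product kernel. Taylor's formula and the vanishing moments give
$$|\mathbb E\widehat J^i_\ell(c)-J(c)|_{g_\ell}\le Cg_\ell^\beta=C\rho2^{-\beta\ell} \tag{9}$$
for $c$ in a fixed neighbourhood of $U$.

Consider a derivative of order $l\ge1$ of one summand of $\widehat A^i_\ell$, multiplied by $g_\ell^{l-1}$. It is bounded by $C/g_\ell$ and vanishes outside an event of probability at most $Cg_\ell$. Its second moment is therefore at most $C/g_\ell$. The undifferentiated summand is bounded. Since $k/(ng_0)=\rho^2$, we obtain, for all $i$ and $\ell$,
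$$\mathbb E\,|\widehat J^i_\ell(c)-\mathbb E\widehat J^i_\ell(c)|_{g_\ell}^2\le C\rho^22^\ell. \tag{10}$$

For $c'\in U$, put
$$R(c')=1+\rho^{-1}\sup_{|c-c'|_\infty\le g_0}|\widehat J^0_0(c)-J(c)|_{g_0},\qquad R=R(\theta).$$
On $\mathcal D_0$, Bernstein's inequality bounds the $L^\nu$ norm, $\nu\ge1$, of each centred, rescaled derivative by
$$C\Big(\sqrt{\nu/(ng_0)}+\nu/(ng_0)\Big)\le C\rho(1+\nu/k).$$
On a cube of side $2g_0$, we have
$$\sup|f|\le\sum_{\sigma\subset\{1,\dots,K\}}(2g_0)^{|\sigma|}\operatorname{avg}|\partial_\sigma f|,$$
by iterating the one-dimensional inequality. Together with (9) and Minkowski's inequality, this gives $\|R(c')\|_{L^\nu}\le C(1+\nu/k)$. Expand the exponential and use $(k+\nu)^\nu/\nu!\le10^\nu e^{(k+\nu)/10}$. For a small constant $\varepsilon_0>0$, we get
$$\mathbb ER^\nu\le C_\nu,\qquad\mathbb Ee^{\varepsilon_0kR}\le2e^{k/10}. \tag{11}$$

Choose $\gamma>0$ so that, for large $n$, both $n^{2\gamma}g_0^{\beta+1-r}\le1$ and $n^{2\gamma}\rho\le n^{-1/3}$. This is possible because $\beta>r-1$ and $\beta>1$. Let $\mathcal E$ be the event that the empirical measure of $\mathcal D_0$ is within $n^{-1/4}$ of $P$ in $\|\cdot\|_\square$, and
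$$\sup_{c\in U}|\widehat J^0_0(c)-J(c)|_{g_0}\le n^\gamma\rho.$$
Here, and in the definition of $R$, the jets use the oracle features.

Apply the Vapnik–Chervonenkis inequality for boxes in $\mathbb R^{m+1}$ to the first condition. For the second, cover $U$ by $O(g_0^{-K})$ cubes and apply Markov's inequality to each $R(c')$ with $\nu=n^{\gamma/2}$. This yields $\mathbb P(\mathcal E^c)\le\exp(-n^{\gamma'})$ for some $\gamma'>0$.

The output of the algorithm is always bounded by $\exp(C\log^3n)$. Indeed, the norm checks and $h\ge\eta\ge1/n$ bound (5) by $n^C$ and (6) by $n^{Ck}$. So $\mathcal E^c$ contributes less than any power of $1/n$ to the bias and to the mean squared error.

From now on we work on $\mathcal E$. By Lemma 1(a), plain boosting finds the oracle features. For a small enough neighbourhood of $P_0$, both $\theta^{\rm pl}$ and $\theta$ lie within one eighth of the radius of $U$ from its centre. Also, $\widehat A^0_0$ is within $Cn^{-\gamma}$ of $A_P$ in $C^r(U)$, and $r\ge2$. By (3) and the contraction principle, (4) has exactly one solution in $U$, at distance at most $CR\rho$ from $\theta$. Since $R\le1+n^\gamma$, this solution is the nearest one to $\theta^{\rm pl}$, and
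$$|\tilde\theta-\theta|\le CR\rho<n^{-1/3}<g_0. \tag{12}$$

Every $\mathbf x\in\mathcal X_n(P)$ thus falls in corresponding leaves of the learned and oracle trees. It remains to estimate one leaf value $b=\Gamma(A_P(\theta))$.

#### Step 2: dependence of a leaf value on the jet

We have $\psi(J(\theta),0)=0$ and $\partial_u\psi(J(\theta),0)=D\Psi_P(\theta)$. By (3) and the implicit function theorem, $u$ and $\Lambda$ are defined on a ball $\mathcal N$ of fixed radius around $J(\theta)$, with bounded derivatives of each order. For $J\in\mathcal N$ and $u$ in a fixed ball around zero, $\partial_u\psi$ has bounded inverse and
$$|u(J)-u|\le C|\psi(J,u)|. \tag{13}$$
All jets at which we evaluate $\Lambda$ below are within $o(1)$ of $J(\theta)$, and so lie in $\mathcal N$.

**Lemma 2** *(a) For $c$ near $\theta$, $|\Lambda(J(c))-b|\le C|c-\theta|^\beta$.*

*(b) If $J\in\mathcal N$, $0<w\le1$ and $|u(J)|\le w$, then for $s\ge1$,*
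$$|D^s\Lambda(J)[E^1,\dots,E^s]|\le C_s\,w^{1-s}\prod_{i=1}^s|E^i|_w.$$

*Proof.* (a) At $u=\theta-c$, the pair $(T_{J(c)},DT_{J(c)})$ differs from $(A_P(\theta),DA_P(\theta))$ by $O(|c-\theta|^\beta)$. By (13), $u(J(c))=\theta-c+O(|c-\theta|^\beta)$. Substitute this into the definition of $\Lambda$.

(b) Normalize $|E^i|_w=1$, and put $J^t=J+w\sum_it_iE^i$. Let $N(t,v)$ be the pair $(T_{J^t},DT_{J^t})$ evaluated at $u(J)+wv$.

Every derivative of $N$ of positive order at the origin is $O(w)$. For the part coming from $J$, each $v$-derivative supplies a factor $w$. The part coming from $E^i$ has a prefactor $w$, and for $|u|\le w$ and $l\ge0$,
$$w^l|D^lT_E(u)|+w^l|D^{l+1}T_E(u)|\le C|E|_w.$$

By the chain rule, $w^{-1}\Phi(N)$ has bounded derivatives of each positive order at the origin. The same holds for $w^{-1}\Gamma$ applied to the first entry of $N$. The $v$-derivative of $w^{-1}\Phi(N)$ is $\partial_u\psi(J,u(J))$, which has bounded inverse. Implicit differentiation therefore bounds the derivatives at $t=0$ of the solution $v(t)$ of $\Phi(N)=0$, and hence those of $w^{-1}\Lambda(J^t)$. Apply this to $\partial_{t_1}\cdots\partial_{t_s}$. ∎

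#### Step 3: correction at one centre

Write $\mathbb E_0$ and $\|\cdot\|_0$ for the expectation and the $L^2$ norm conditional on $\mathcal D_0$.

**Lemma 3** *On $\mathcal E$, if $c$ is determined by $\mathcal D_0$ and $|c-\tilde\theta|_\infty\le a\rho$, then*
$$|\mathbb E_0\widehat b(c)-b|\le C|c-\theta|^\beta+CR^{S+1}h^\beta,\qquad\|\widehat b(c)-b\|_0\le CR^S2^k\sqrt{k/(nh)}.$$

*Proof.* Put $W_\ell=\mathbb E_0\widehat W^i_\ell(c)$, which is the same for all $i\ge1$. By (12), $|\tilde J-J(\tilde\theta)|_{g_0}\le R\rho$. Since $A_P\in C^{\beta+1}$ and $\rho=o(g_0)$,
$$|J(c)-J(\tilde\theta)|_{g_0}\le C|c-\tilde\theta|+Cg_0^{r-1}|c-\tilde\theta|^{\beta+1-r}\le C\rho.$$
With (9) and (10), this gives, for all $\ell\ge0$,
$$|W_\ell|_{g_\ell}\le CR\rho2^{-\beta\ell},\qquad\big\||\widehat W^i_\ell(c)|_{g_\ell}\big\|_0\le CR\rho2^{\ell/2}. \tag{14}$$
For $c=\tilde\theta$, the constant in (14) does not depend on $a$.

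Let $\bar J=\tilde J+\sum_{\ell\le L}W_\ell=\mathbb E_0\widehat J^1_L(c)$. By independence of the blocks, $\mathbb E_0\widehat b(c)$ is the Taylor polynomial of $\Lambda$ about $\tilde J$, evaluated at $\bar J$, with the terms $|\boldsymbol\ell|>L+k$ omitted. There are three errors to bound.

*Smoothing.* On the segment from $J(c)$ to $\bar J$, (9) and (13) give $|u(J)|\le w:=C(|c-\theta|+h)$, where we take $C\ge1$. Moreover,
$$|\bar J-J(c)|_w\le C(w/h)^{r-1}h^\beta\le Cw^\beta.$$
The two parts of Lemma 2 now give $|\Lambda(\bar J)-b|\le C(|c-\theta|^\beta+h^\beta)$.

*Taylor remainder.* By (14), $|\bar J-\tilde J|\le CRg_0^{\beta+1-r}$. By the choice of $S$, the remainder is at most $CR^{S+1}\rho^\beta g_0^{\beta+1-r}$. This is at most $CR^{S+1}h^\beta$, because $\rho\le kh$ and $k\le\log^2n$.

*Omitted terms.* These have $s\ge2$. Suppose that the largest entry of $\boldsymbol\ell$ is $L-i$ and that $|\boldsymbol\ell|=L+k+j$. There are at most $s(k+i+j+1)^{s-1}$ such indices. Since $u(\tilde J)=0$, Lemma 2(b) applies with $w=g_{L-i}$, and $\rho/w\le k2^{-i}$. Each term is therefore at most
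$$CR^s\rho\,(\rho/w)^{s-1}2^{-\beta|\boldsymbol\ell|}\le CR^sh^\beta k^{s-1}2^{-i-\beta(k+j)}.$$
The total over $i\ge0$ and $j\ge1$ is at most $CR^sh^\beta$. This proves the bias bound.

For the second bound, note that $|\Lambda(\tilde J)-b|\le CR\rho$. By Lemma 2(b) and (14), the terms with $s=1$ have total norm at most $CR\rho2^{L/2}$. For $s\ge2$, at most $s(k+i+1)^{s-1}$ retained indices have largest entry $L-i$. By independence, each of their terms has norm at most $CR^s\rho k^{s-1}2^{-i}2^{(L+k)/2}$. Summing gives $CR^S2^k\rho2^{L/2}$, and $\rho^22^L=k/(nh)$. ∎

#### Step 4: the signed weights

Put $U_\ell=\mathbb E_0\widehat U^i_\ell$ and
$$\bar z=\eta^{-1}\sum_{\ell\ge0}U_\ell=\eta^{-1}Du(\tilde J)[J(\tilde\theta)-\tilde J].$$
With $\tilde D=\partial_u\psi(\tilde J,0)$, implicit differentiation gives
$$Du(\tilde J)[E]=-\tilde D^{-1}D\Phi(\tilde J_0,\tilde J_1)[E_0,E_1]. \tag{15}$$
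Since $\Phi(\tilde J_0,\tilde J_1)=0$, it follows that $\eta\bar z=-\tilde D^{-1}\Psi_P(\tilde\theta)+O(R^2\rho^2)$.

The map $D\Psi_P$ is Hölder, and $|\tilde D-D\Psi_P(\tilde\theta)|\le Cn^{-\gamma}$. By (12), $\Psi_P(\tilde\theta)=\tilde D(\tilde\theta-\theta)+O(n^{-\gamma''}R\rho)$ for some $\gamma''>0$. As $k\le\log^2n$, we conclude that
$$|\tilde\theta+\eta\bar z-\theta|\le CR\eta. \tag{16}$$

By (14) and (15),
$$|U_\ell|/\eta\le C(Rk/a)2^{-\beta\ell},\qquad\|\widehat U^i_\ell\|_0/\eta\le C(Rk/a)2^{\ell/2},$$
with $C$ independent of $a$. The Fourier representation of $\kappa$ gives $|D^s\kappa|\le C$ uniformly in $s$. Poisson summation gives $\sum_{z\in\mathbb Z^K}\kappa(\bar z-z)=1$.

Expand $\kappa(\bar z-z)$ in its Taylor series at $-z$ and substitute the series for $\bar z$. Then $\mathbb E_0\widehat\omega_z$ consists exactly of the terms with $s+|\boldsymbol\ell|\le k$. For the other terms, use $1\le2^{-k}2^{s+|\boldsymbol\ell|}$. For the norms of the terms of (6), use $2^{|\boldsymbol\ell|/2}\le2^k2^{-|\boldsymbol\ell|/2}$. The resulting geometric series converge because $\beta>1$, and summing over $s$ gives
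$$|\mathbb E_0\widehat\omega_z-\kappa(\bar z-z)|\le C2^{-k}Z,\qquad\|\widehat\omega_z\|_0\le C2^kZ,\qquad e^{|\bar z|}\le Z. \tag{17}$$
Here $Z=\exp(C_*Rk/a)$, with $C_*$ independent of $a$. We fix any $a\ge\max(1,4C_*/\varepsilon_0)$. Then $\mathbb EZ^4\le2e^{k/10}$ by (11).

#### Step 5: conclusion

For $|z|_\infty\le k$, put $\Delta_z=\mathbb E_0\widehat b(\tilde\theta+\eta z)-b$. Lemma 3, combined with (16) and with (12) respectively, gives
$$|\Delta_z|\le CR^{S+1}h^\beta(1+|z-\bar z|)^\beta,\qquad|\Delta_z|\le CR^{S+1}(kh)^\beta.$$
Given $\mathcal D_0$, the weights (6) are independent of the estimates (5). Hence
$$\mathbb E_0\widehat b-b=\sum_{|z|_\infty\le k}(\mathbb E_0\widehat\omega_z)\Delta_z+\Big(1-\sum_{|z|_\infty\le k}\mathbb E_0\widehat\omega_z\Big)\Delta_0.$$

Replace $\mathbb E_0\widehat\omega_z$ by $\kappa(\bar z-z)$. By (17), this costs at most $Ck^{K+\beta}2^{-k}ZR^{S+1}h^\beta$. The first sum is then at most $CR^{S+1}h^\beta$, since $\kappa$ decays rapidly.

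The coefficient of $\Delta_0$ becomes $\sum_{|z|_\infty>k}\kappa(\bar z-z)$. It is always bounded, and is $O(k^{-\beta})$ when $|\bar z|\le k/2$. Also $\mathbb 1_{\{|\bar z|>k/2\}}\le e^{-k/2}Z$. Therefore
$$|\mathbb E_0\widehat b-b|\le CR^{S+1}h^\beta\big(1+k^{K+\beta}e^{-k/2}Z\big).$$
Independence, Lemma 3 and (17) also give
$$\|\widehat b-b\|_0\le Ck^K4^kZR^S\sqrt{k/(nh)}.$$

Average over $\mathcal D_0$ using Hölder's inequality and (11), add the contribution of $\mathcal E^c$, and sum over the $I$ leaves containing $\mathbf x$. Since $16e^{1/20}<e^3$, we obtain, under (8),
$$|\mathbb EF(\mathbf x)-F_P(\mathbf x)|\le Ch^\beta,\qquad\mathbb E(F(\mathbf x)-F_P(\mathbf x))^2\le\frac{C_1e^{3k}}{nh}. \tag{18}$$

It remains to choose $k$ and $L$. Let $\lambda=\log(e+nV\delta)$, and let $\lambda_1\ge5$ be a large constant.

If $\lambda<\lambda_1$, take $k=1$ and the smallest $h=g_L$ that is at least $\max\{a\delta,\ C_1e^3/(nV)\}$. It exists for large $n$ when $V\ge C_1e^3\delta^2$. By (18), the mean squared error is at most $V$, and the bias is at most $C(\delta^\beta+(nV)^{-\beta})\le C\mathcal B_n(V)$.

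If $\lambda\ge\lambda_1$, take $k=\lfloor\lambda/5\rfloor=O(\log n)$ and $h\in[\eta,2\eta)$. Then $h\ge\delta/k$, so the mean squared error is at most
$$\frac{C_1e^{4\lambda/5}}{n\delta}\le\frac{e^\lambda-e}{n\delta}=V.$$
The bias is at most $C\eta^\beta\le C\delta^\beta k^{-\beta(\beta+1)/(2\beta+1)}\le C\mathcal B_n(V)$. ∎

### Proof of Theorem 2

#### Step 1: moving one split

Let $B$ be the parent of the leaf of the last tree that contains $\mathbf x$, and let $(j,\tau_0)$ be its split. Choose a small closed cube $Q$ in the interior of $B$, centred on $\{x^j=\tau_0\}$ and meeting no other split hyperplane. Let $\chi$ be a smooth function of the remaining coordinates, with integral one and support in the projection of $Q$. If $m=1$, take $\chi=1$.

For a small smooth function $\zeta$ of $x^j$, supported near $\tau_0$ and with integral zero, define
$$dP_\zeta=(1+s_\zeta)\,dP_0,\qquad s_\zeta=\frac{\chi\zeta\cdot\big(Y-\mathbb E_{P_0}(Y\mid\mathbf X)\big)}{p_0\operatorname{Var}_{P_0}(Y\mid\mathbf X)}.$$
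Then $P_\zeta$ has $p=p_0$ and $q=q_0+\chi\zeta$. Under $P_0$, we have $\mathbb Es_\zeta=0$ and $\mathbb Es_\zeta^2\le C\int\zeta^2$.

When $\|\zeta\|_{C^1}$ is small, $P_\zeta$ is regular by Lemma 1. For thresholds near $\theta^0$, every box entering the gain of another split, or a leaf value of an earlier tree, either contains $Q$ or misses it. Its integrals are unchanged because $\int\zeta=0$. Solving the triangular system $\Psi=0$ in order shows that all other thresholds, and all earlier trees, are unchanged. Write $\tau(\zeta)$ for the threshold of $B$, and put $f(\zeta)=F_{P_\zeta}(\mathbf x)$.

Let $\mu(\tau)$ and $G(\tau)$ refer to the left child of $B$, and let $b_\mp(\tau)$ be the two leaf values. The derivative of the gain is
$$(b_--b_+)\big(2G'-\mu'(b_-+b_+)\big). \tag{19}$$
Under $P_0$, the gain at $\tau_0$ is positive, so $b_-\ne b_+$ and the second factor vanishes. Consequently, at $\tau_0$,
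$$b_-'=\frac{\mu'(b_+-b_-)}{2\mu}\ne0,\qquad b_+'=\frac{\mu'(b_+-b_-)}{2(\mu(B)-\mu)}\ne0.$$

Adding a perturbation $\xi$ to $\zeta$ adds $\xi$ to $G'$ and changes $b_\pm$ by $O(\|\xi\|_{L^1})$. At $\tau(\zeta)$, expression (19) therefore becomes $2(b_--b_+)\xi(\tau(\zeta))+O(\|\xi\|_{L^1})$. The second derivative of the gain stays close to its negative value under $P_0$. The mean value theorem gives nonzero constants $c_0,c_1$ such that
$$\begin{aligned}\tau(\zeta+\xi)-\tau(\zeta)&=(c_0+o(1))\,\xi(\tau(\zeta))+O(\|\xi\|_{L^1}),\\ f(\zeta+\xi)-f(\zeta)&=(c_1+o(1))\,\xi(\tau(\zeta))+O(\|\xi\|_{L^1}),\end{aligned} \tag{20}$$
uniformly as $\|\zeta\|_{C^1}+\|\xi\|_{C^1}\to0$.

Fix a smooth function $\phi$ supported in $(-1,1)$, equal to one on $[-1/2,1/2]$ and with integral zero. Define the bump
$$\phi_{\tau,w}(t)=\varepsilon w^\beta\phi\big((t-\tau)/w\big).$$
A sum of disjoint bumps of equal width $w\le1$, with arbitrary signs, has $C^\beta$ norm $O(\varepsilon)$ and $C^1$ norm $O(w^{\beta-1})$. For a small fixed $\varepsilon$ and large $n$, all distributions below therefore lie in the class of the theorem, and (20) applies to them. Let $\mathsf b$ denote the supremum of the absolute bias over that class.

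#### Step 2: the first term

Take $w=c_2/(nV)$ and $\xi=\phi_{\tau_0,w}$, with $c_2>0$ small. By (20), $|f(\xi)-f(0)|=(|c_1|+o(1))\varepsilon w^\beta$.

Since $V\ge\delta^2$, we have $n\mathbb Es_\xi^2\le Cnw^{2\beta+1}\le1$. The likelihood ratio of the sample thus has variance $(1+\mathbb Es_\xi^2)^n-1\le Cnw^{2\beta+1}$. By Cauchy–Schwarz, the means of $F(\mathbf x)$ under $P_\xi$ and $P_0$ differ by at most $Cw^\beta\sqrt{nVw}=C\sqrt{c_2}\,w^\beta$. For small $c_2$, this forces $\mathsf b\ge(nV)^{-\beta}/C$.

#### Step 3: the second term

We use a wide bump to move the threshold across many narrow bumps of alternating sign. The oracle prediction then oscillates faster than the mean of the estimator can.

Let $\lambda=\log(e+nV\delta)$ and $k=\lceil C_2\lambda\rceil=O(\log n)$, with $C_2$ chosen below. Put
$$g=(k/n)^{1/(2\beta+1)},\qquad\zeta=\phi_{\tau_0,g},\qquad\tau_i=\tau(i\zeta/k),\quad0\le i\le k.$$
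By (20), $|\tau_i-\tau_0|=O(g^\beta)=o(g)$, so $\zeta(\tau_i)=\varepsilon g^\beta$. Applying (20) again gives $\tau_{i+1}-\tau_i=(c_0+o(1))\varepsilon g^\beta/k$. Set
$$w=\frac{|c_0|\varepsilon g^\beta}{4k},\qquad\xi=\sum_{i=0}^k(-1)^i\phi_{\tau_i,w}.$$
These bumps are disjoint, and $\|\xi\|_{L^1}=O(kw^{\beta+1})=o(w^\beta)$. Hence, uniformly in $i$,
$$(-1)^i\big[f(i\zeta/k+\xi)-f(i\zeta/k)\big]=(c_1+o(1))\varepsilon w^\beta. \tag{21}$$

Let $\mathcal L(t,t')=\prod_{l=1}^n(1+ts_\zeta+t's_\xi)(\mathbf X_l,Y_l)$ be the likelihood ratio, and define
$$\Delta=2^{-k}\sum_{i=0}^k(-1)^i\binom ki\big[\mathcal L(i/k,1)-\mathcal L(i/k,0)\big].$$
All expectations and norms below are under $P_0$. We have $\mathbb E\Delta=0$. Averaging (21) with binomial weights gives
$$(|c_1|+o(1))\varepsilon w^\beta\le2\mathsf b+|\mathbb E[F(\mathbf x)\Delta]|\le2\mathsf b+\sqrt V\,\|\Delta\|_{L^2}. \tag{22}$$

For small $\varepsilon$, we have $n\mathbb Es_\zeta^2\le C\varepsilon^2k\le k/16$. Also $n\mathbb Es_\xi^2\le\sigma_*^2:=Cnkw^{2\beta+1}$, and $\sigma_*\to0$ because $\beta>1$. For complex $|t|\le2$ and $|t'|\le2/\sigma_*$,
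$$\|\mathcal L(t,t')\|_{L^2}^2=\big(1+\mathbb E|ts_\zeta+t's_\xi|^2\big)^n\le e^{k/2+8}.$$
Cauchy's formula with radii $1$ and $1/\sigma_*$ gives
$$\|\partial_t^k\partial_{t'}\mathcal L\|_{L^2}\le k!\,\sigma_*e^{k/4+4}\quad\text{on }[0,1]^2.$$

By the integral formula for finite differences, $\Delta$ equals $\pm(2k)^{-k}$ times an average of this derivative over points of $[0,1]^2$. Using $k!\le k^k$ and $kw\le C\delta\sqrt k$, we obtain
$$\sqrt V\,\|\Delta\|_{L^2}\le C2^{-k}e^{k/4}k^{1/4}w^\beta\sqrt{nV\delta}\le Cw^\beta e^{\lambda/2-k/4},$$
with $C$ independent of $C_2$. Since $\lambda\ge1$, a large $C_2$ makes this at most $|c_1|\varepsilon w^\beta/2$. Then (22) gives
$$\mathsf b\ge w^\beta/C\ge\delta^\beta\lambda^{-\beta(\beta+1)/(2\beta+1)}/C'.$$
Together with Step 2, this proves Theorem 2. ∎

### An example of a regular distribution

Take the squared loss, any $I$ and $d$, and step sizes $\alpha_t\in(0,1]$ with minimum $\alpha$. Let $\mathbf X$ be uniform on $[0,1]^m$ with $m=Id$. Let $Y$ be Bernoulli with conditional mean $\frac12+\sum_jc_j(x^j-\frac12)$, where
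$$c_1>\dots>c_m>(1-\alpha/2)c_1>0,\qquad\sum_jc_j<1.$$
We show by induction that every node at level $i=1,\dots,d$ of tree $t$ splits feature $(t-1)d+i$ at $1/2$.

The conditional mean of the residual remains additive. So the gain in a node $B$ is $\mu(B)$ times a one-dimensional gain, and there are three cases.

- An unused feature has gain $c_j^2\tau(1-\tau)/4$, with a nondegenerate maximum $c_j^2/16$ at $1/2$.
- A feature used earlier on the same path has gain at most $c_j^2/64$.
- A feature used in an earlier tree $t'$ has gain
$$c_j^2\,\frac{\big[\tau(1-\tau)/2-\alpha_{t'}\min(\tau,1-\tau)/4\big]^2}{\tau(1-\tau)}\le(1-\alpha/2)^2\,\frac{c_j^2}{16}.$$

The first unused feature therefore wins strictly, and the distribution is regular for every $\beta>1$. Its conditional variance is bounded away from zero. By Lemma 1, all nearby distributions are regular too, including ones with dependent features and interactions.
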